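# Eigenvalue Bounds and Their Multipliers from a Single Square

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a matrix with real eigenvalues, not all equal. Wolkowicz explicitly solved the convex program that gives the best lower bound for the $k$-th largest eigenvalue, $k>1$, in terms of $\operatorname{trace}A$ and $\operatorname{trace}A^2$. We prove his theorem, including uniqueness and the Lagrange multipliers, by expanding one square. The same expansion solves his programs for sums and differences of eigenvalues. His bounds for prescribed gaps and for the Kantorovich ratio (with positive denominator) each need an additional hypothesis, and we prove corrected versions.

## 1 Introduction

A quadratic inequality can often be written as an identity with a square as its remainder. The identity contains more than the inequality does. The square locates the extremal point, and the coefficients of the constraints are the Lagrange multipliers.

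For example, let $A$ be an $n\times n$ complex matrix with real eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, not all equal. Put $K=\operatorname{trace}A$ and $L=\operatorname{trace}A^2$, and let $m$ and $s$ be the mean and standard deviation of the eigenvalues. For $1<k\le n$,

$$\lambda_k\ge m-s\left(\frac{k-1}{n-k+1}\right)^{1/2}. \tag{1}$$

Wolkowicz [10] obtains (1) from the program

$$\begin{array}{lll}\min & x_k\\ \text{subject to} & (a)\ \sum_i x_i=K,\\ &(b)\ \sum_i x_i^2\le L,\\ &(c)\ x_k-x_i\le0, & i<k,\\ &(d)\ x_i-x_k\le0, & i>k.\end{array}\tag{2}$$

His main result, [10, Theorem 6], gives the unique solution of (2) together with its multipliers, which serve as *shadow prices* for improving the bound. The proof is a case analysis of the Karush-Kuhn-Tucker (KKT) conditions, followed by the solution of a quadratic equation. He also notes that the answer can be checked by substitution in these conditions.

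The inequality (1) is older. For order statistics it is due to Boyd [1] and Hawkins [5]; see also Mallows and Richter [7]. Wolkowicz and Styan [11] prove it for eigenvalues by applying the Cauchy-Schwarz inequality to centred vectors. It also follows from Cantelli's one-sided Chebyshev inequality [2]. More general linear functions of ordered numbers are treated in [4, 6], and variance proofs of related eigenvalue bounds appear in [9].

The shortest earlier route to the whole theorem that we know has two stages. One first proves (1) and its equality case by the Cauchy-Schwarz or Cantelli argument, and then checks the multipliers in the KKT system. We replace both stages by one equation, (6) below, which is the expansion of $\|x-y\|^2$ at the claimed solution $y$. It uses no auxiliary inequality with an equality case, no multiplier rule, and no case distinction.

Completing a square is of course classical. Our choice of centre is the one in Cantelli's argument, and the averaging over the last $n-k+1$ coordinates is as in [11]. For the bare inequality (1), Cantelli's argument is as short as ours. The simplification is in the proof of the full theorem, and it carries over to the other programs of [10].

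### 1.1 Outline

Section 2 records the expansion. Section 3 proves the main theorem (Theorem 1) and then treats gaps, sums and differences. Section 4 treats the ratio $(\lambda_k-\lambda_\ell)/(\lambda_k+\lambda_\ell)$ without parametric programming. The proof of Theorem 1 depends only on Section 2.

## 2 An Optimality Identity

Throughout, $K$ and $L$ are real numbers with $K^2<nL$, and

$$m=\frac Kn,\qquad s=\Big(\frac Ln-m^2\Big)^{1/2}>0,\qquad \mathscr F=\Big\{x\in\mathbb R^n:\sum_i x_i=K,\ \|x\|^2\le L\Big\}.$$

We call $y\in\mathscr F$ *tight* if $\|y\|^2=L$. Thus $y$ is tight exactly when $\sum(y_i-m)=0$ and $\sum(y_i-m)^2=ns^2$. The vector $\lambda$ of eigenvalues of $A$ is tight.

**Lemma 1.** *If $y$ is tight, then for all $c\in\mathbb R$ and $x\in\mathbb R^n$,*

$$2\sum_i(c-y_i)(x_i-y_i)-2c\Big(\sum_i x_i-K\Big)+\big(\|x\|^2-L\big)=\|x-y\|^2. \tag{3}$$

*Proof.* Since $K=\sum y_i$, the terms in $c$ cancel. Since $L=\|y\|^2$, what remains is $\|x\|^2-2\langle x,y\rangle+\|y\|^2$. ∎

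Consider minimizing a linear function $f$ over $\mathscr F$ subject to linear constraints $h_i(x)\le0$. Suppose that $y$ is feasible, $\beta>0$, $\gamma_i\ge0$, and for all $x\in\mathbb R^n$,

$$f(x)+\alpha\Big(\sum_i x_i-K\Big)+\beta\big(\|x\|^2-L\big)+\sum_i\gamma_ih_i(x)=f(y)+\beta\|x-y\|^2. \tag{4}$$

For feasible $x$ the left side is at most $f(x)$, so $y$ is the unique solution. The left side is the Lagrangian, and (4) shows that it is minimized at $y$ with value $f(y)$. Hence it is stationary at $y$ and each constraint term vanishes there. That is, $\alpha,\beta,\gamma_i$ are Lagrange multipliers.

## 3 Bounds for Eigenvalues, Sums and Differences

Write $p=k-1$ and $r=n-k+1$.

**Theorem 1** ([10, Theorem 6]). *Let $K^2<nL$ and $1<k\le n$. The unique solution of (2) is*

$$y_1=\dots=y_{k-1}=a:=m+s\sqrt{r/p},\qquad y_k=\dots=y_n=b:=m-s\sqrt{p/r}.$$

*Lagrange multipliers for (a) to (d) are, in that order,*

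$$\alpha=-\frac m{ns}\sqrt{\frac pr}-\frac1n,\qquad \beta=\frac1{2ns}\sqrt{\frac pr},\qquad \gamma_i=0\ \ (i<k),\qquad \gamma_i=\frac1r\ \ (i>k). \tag{5}$$

*Proof.* The deviations $y_i-m$ have sum $s\sqrt{pr}-s\sqrt{pr}=0$, and their squares have sum $rs^2+ps^2=ns^2$. So $y$ is tight and feasible. Since $a-b=ns/\sqrt{pr}$, the numbers in (5) satisfy $2\beta(a-b)=1/r$ and $\alpha=-2a\beta$.

Take $c=a$ in (3) and multiply by $\beta$. The first term becomes $\frac1r\sum_{i\ge k}(x_i-b)$, and we get

$$x_k+\alpha\Big(\sum_i x_i-K\Big)+\beta\big(\|x\|^2-L\big)+\frac1r\sum_{i>k}(x_i-x_k)=b+\beta\|x-y\|^2. \tag{6}$$

This is (4). ∎

The multipliers are also unique, as remarked in [10]. Indeed, (c) is slack at $y$, so $\gamma_i=0$ for $i<k$. Stationarity then gives $\alpha=-2a\beta$ and $\gamma_i=2\beta(a-b)$ for $i>k$. The sum of all $n$ stationarity equations is $1=2n\beta(a-m)$, which determines $\beta$.

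Putting $x=\lambda$ in (6) gives the exact error in (1). This yields Corollaries 1 to 3 of [10] without any sensitivity theory.

**Corollary 1.** *Let $K^2<nL$ and $1<k\le n$. Then*

$$\lambda_k=b+\beta\|\lambda-y\|^2+\frac1r\sum_{i>k}(\lambda_k-\lambda_i). \tag{7}$$

*In particular:*

1. *$\lambda_k\ge b$, with equality if and only if $\lambda=y$.*
2. *If $\lambda_k-\lambda_i\ge\varepsilon_i$ for $k<i\le n$, then $\lambda_k\ge b+\frac1r\sum_{i>k}\varepsilon_i$.*
3. *If $k<j\le n$ and $\lambda_i-\lambda_j\le\varepsilon_i$ for $k\le i<j$, then $\lambda_j\ge b-\frac1r\sum_{k\le i<j}\varepsilon_i$.*

*Proof.* The first two claims are read from (7). For the third, (7) gives $rb\le\sum_{i\ge k}\lambda_i\le r\lambda_j+\sum_{k\le i<j}\varepsilon_i$. ∎

A sharper form of the second claim is stated in [10, Theorem 7]. We prove it under the additional hypothesis (8). Given $\varepsilon_i\ge0$ for $i>k$, put

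$$\varepsilon_k=0,\qquad \bar\varepsilon=\frac1r\sum_{i\ge k}\varepsilon_i,\qquad s_\varepsilon^2=s^2-\frac1n\sum_{i\ge k}(\varepsilon_i-\bar\varepsilon)^2.$$

**Theorem 2.** *Let $1<k<n$ and $\lambda_k-\lambda_i\ge\varepsilon_i\ge0$ for $i>k$. Suppose that*

$$s_\varepsilon^2>0\quad\text{and}\quad\bar\varepsilon-\varepsilon_i\le ns_\varepsilon/\sqrt{pr}\ \text{ for all } i>k. \tag{8}$$

*Define $y_i=m+s_\varepsilon\sqrt{r/p}$ for $i<k$, and $y_i=m-s_\varepsilon\sqrt{p/r}+\bar\varepsilon-\varepsilon_i$ for $i\ge k$. Then $\lambda_k\ge y_k$, with equality if and only if $\lambda=y$.*

*Proof.* The deviations $y_i-m$ sum to $0$, and their squares sum to $ns_\varepsilon^2+\sum_{i\ge k}(\varepsilon_i-\bar\varepsilon)^2=ns^2$. So $y$ is tight. For $i>k$ we have $y_1-y_i\ge0$ by (8), and $\lambda_i-y_i\le\lambda_k-y_k$. Hence (3) with $c=y_1$ gives

$$\|\lambda-y\|^2\le2(\lambda_k-y_k)\sum_{i\ge k}(y_1-y_i)=2ns_\varepsilon\sqrt{r/p}\,(\lambda_k-y_k).\qquad ∎$$

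**Example 1.** The second condition in (8) cannot simply be omitted. Take $\lambda=(18,18,17,17,0)$, $k=2$ and $(\varepsilon_3,\varepsilon_4,\varepsilon_5)=(0,0,18)$. Then $m=14$, $\bar\varepsilon=4.5$ and $s_\varepsilon^2=0.6$. The bound would be $18.5-\frac12\sqrt{0.6}$, which exceeds $\lambda_2=18$. ∎

We turn to two eigenvalues. From now on $1\le k<\ell\le n$, and

$$u=\ell-k,\qquad v=n-\ell+1,\qquad u+v=r.$$

The notation $z^{[j]}$ stands for $j$ consecutive entries equal to $z$. For the sum, the program is

$$\min\{x_k+x_\ell:\ x\in\mathscr F,\ \ x_i-x_k\le0\ (k<i\le\ell),\ \ x_j-x_\ell\le0\ (j>\ell)\}. \tag{9}$$

Its last two groups of multipliers are denoted by $\gamma_i$ and $\delta_j$.

**Theorem 3** (cf. [10, Theorem 8]). *Let $K^2<nL$.*

1. *If $k>1$ and $u<v$, the unique solution of (9) is the vector $y$ of Theorem 1. The multipliers are twice the $\alpha$ and $\beta$ of (5), together with $\gamma_i=\delta_j=2/r$ for $k<i<\ell<j$, and $\gamma_\ell=(v-u)/r$.*

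2. *If $u>v$, or if $u=v$ and $k>1$, put $D=\frac1u+\frac1v-\frac4n$, $t=s\sqrt{n/D}$ and $c=m+2t/n$. The unique solution is*
$$y=\big(c^{[k-1]},\,(c-t/u)^{[u]},\,(c-t/v)^{[v]}\big),$$
*with value $2m-s\sqrt{nD}$. The multipliers are $\alpha=-c/t$, $\beta=1/(2t)$, $\gamma_i=1/u$ for $k<i<\ell$, $\gamma_\ell=0$ and $\delta_j=1/v$.*

3. *If $k=1$ and $u\le v$, then $(m^{[n]})$ is a solution, and it is the only one when $u<v$. The multipliers are $\alpha=-2/n$, $\beta=0$, and $\gamma_i,\delta_j$ as in case 1.*

*Proof.* With the $\gamma_i,\delta_j$ of case 1, comparison of coefficients gives

$$x_k+x_\ell+\sum_{k<i\le\ell}\gamma_i(x_i-x_k)+\sum_{j>\ell}\delta_j(x_j-x_\ell)=\frac2r\sum_{i\ge k}x_i .$$

So in case 1, twice (6) is the required identity (4). In case 3 the right side equals $2m$ on $\mathscr F$, and the Lagrangian is the constant $2m$. If $u<v$, all the $\gamma_i,\delta_j$ are positive, so the value $2m$ forces $x$ to be constant.

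In case 2 we have $\frac1u+\frac1v\ge\frac4r\ge\frac4n$, with at least one inequality strict, so $D>0$. Now $\sum y_i=nc-2t=K$ and

$$\sum(y_i-m)^2=\sum(y_i-c)^2-n(c-m)^2=t^2D=ns^2.$$

Thus $y$ is tight, and it is feasible because $u\ge v$. Dividing (3) by $2t$ turns its first term into

$$\frac1u\sum_{k\le i<\ell}(x_i-y_k)+\frac1v\sum_{j\ge\ell}(x_j-y_\ell),$$

which gives (4). The value is $y_k+y_\ell=2m-tD$. ∎

The number $c$ in case 2 is the larger root of the quadratic (51) in [10]. For the difference, the program is

$$\min\{x_\ell-x_k:\ x\in\mathscr F,\ \ x_k-x_i\le0\ (i<k),\ \ x_j-x_\ell\le0\ (j>\ell)\}. \tag{10}$$

**Theorem 4** (cf. [10, Theorem 9]). *Let $K^2<nL$ and $t=s\sqrt n\,\big(\frac1k+\frac1v\big)^{-1/2}$. The unique solution of (10) is*

$$y=\big((m+t/k)^{[k]},\,m^{[u-1]},\,(m-t/v)^{[v]}\big),$$

*with multipliers $\alpha=-m/t$, $\beta=1/(2t)$, $\gamma_i=1/k$ and $\delta_j=1/v$.*

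*Proof.* The vector $y$ is tight and feasible. Take $c=m$ in (3) and divide by $2t$. The first term becomes $-\frac1k\sum_{i\le k}(x_i-y_k)+\frac1v\sum_{j\ge\ell}(x_j-y_\ell)$, which gives (4). ∎

In particular, $\lambda_k-\lambda_\ell\le s\sqrt{n(1/k+1/v)}$, the bound of Fahmy and Proschan [3].

## 4 Bounds for Ratios

Trace bounds for the *Kantorovich ratio* were given by Merikoski, Styan and Wolkowicz [8]. They are derived in [10, Theorem 10] through a parametric family of programs. We avoid the parameter by taking $c=L/K$ in (3). Then $\sum(c-y_i)y_i=0$, so the resulting linear inequality is homogeneous and bounds a ratio directly.

As in [10], assume that the minimum in (9) is positive. Since $(m^{[n]})$ is feasible for (9), we have $K>0$. Put

$$c=\frac LK,\qquad \tau=\frac{K^2}L<n,\qquad g=\begin{cases}k&\text{if }\tau\ge\ell-1,\\ u&\text{if }\tau<\ell-1,\end{cases}\qquad N=g+v,\qquad P=\tau-n+N.$$

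Then $P>0$. Indeed, if $\tau\ge\ell-1$, then $P\ge k$. Otherwise $P=\tau-p$, which is positive when $k=1$. When $k>1$, the vector of Theorem 1 is feasible for (9), so $b>0$. This gives $rm^2>ps^2$, that is, $\tau>p$. We can therefore define

$$R=\sqrt{P(N-P)},\qquad \xi=\frac cN\big(P+R\sqrt{v/g}\big),\qquad \eta=\frac cN\big(P-R\sqrt{g/v}\big).$$

**Theorem 5.** *Let $K^2<nL$, and suppose that the minimum in (9) is positive. Let $x\in\mathscr F$ satisfy $x_k+x_\ell>0$ and $x_j\le x_\ell$ for $j>\ell$.*

1. *If $\tau\ge\ell-1$, assume $x_i\ge x_k$ for $i<k$, and put $y=(\xi^{[k]},c^{[u-1]},\eta^{[v]})$.*
2. *If $\tau<\ell-1$, assume $x_i\le x_k$ for $k<i<\ell$, and put $y=(c^{[k-1]},\xi^{[u]},\eta^{[v]})$.*

*In both cases $y$ is tight and nonincreasing, and*

$$\frac{x_k-x_\ell}{x_k+x_\ell}\le\frac{\xi-\eta}{\xi+\eta}=\frac{NR}{2P\sqrt{gv}+(v-g)R}, \tag{11}$$

*with equality if and only if $x=y$. In particular, (11) holds for $x=\lambda$.*

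*Proof.* By definition, $g\xi+v\eta=cP$ and $g\xi^2+v\eta^2=c^2P$. The other $n-N$ entries of $y$ equal $c$, so $\sum y_i=c\tau=K$ and $\|y\|^2=c^2\tau=L$.

Since $0<P<N$, we have $\xi>0$ and $\eta<\min\{\xi,c\}$. Moreover,

$$\xi\ge c\iff vP\ge g(N-P)\iff P\ge g\iff\tau\ge\ell-1.$$

So $y$ is nonincreasing. It is then feasible for (9), and hence $\xi+\eta>0$.

Next, $g(c-\xi)\xi+v(c-\eta)\eta=\sum(c-y_i)y_i=0$. By (3) and the order assumptions on $x$,

$$\tfrac12\|x-y\|^2\le\sum_i(c-y_i)x_i\le g(c-\xi)x_k+v(c-\eta)x_\ell=\frac{v(c-\eta)}\xi\,(\xi x_\ell-\eta x_k).$$

Thus $\xi x_\ell-\eta x_k\ge0$, with equality only for $x=y$. This proves (11), since

$$\frac{\xi-\eta}{\xi+\eta}-\frac{x_k-x_\ell}{x_k+x_\ell}=\frac{2(\xi x_\ell-\eta x_k)}{(\xi+\eta)(x_k+x_\ell)}.\qquad ∎$$

The vector in case 1 is the solution (62) of [10], and (11) corrects the optimal value printed with it. The condition $\tau\ge\ell-1$ is missing from the statement there, and the next example shows that it cannot be dropped. Case 2 supplies the sharp eigenvalue bound in the remaining range; we make no claim of priority for it.

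**Example 2.** Let $n=4$, $k=2$, $\ell=3$ and $\lambda=(6,4,-1,-1)$. Then $K=8$, $L=54$, $m=2$ and $s^2=19/2$. The minimum in (9) is $2(m-s/\sqrt3)>0$. Formula (62) of [10] gives the vector $(m+s,m+s,m-s,m-s)$, whose ratio is $s/m<1.55$. The ratio for $\lambda$ is $5/3$. ∎

## 5 Conclusion

The solution of (2), its uniqueness, its multipliers and the exact error in (1) are all contained in equation (6). The other programs considered here differ only in the tight vector $y$ and the centre $c$ used in (3). The centre is the upper level of $y$ for a single eigenvalue, the mean for a difference, and $L/K$ for a ratio.
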